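\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,times}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\col}[1]{\mathrm{col}\left(#1\right)}
\newcommand{\T}{\mathsf{T}}
\newcommand{\yi}{\mathbf{y}_\mathrm{ini}}
\newcommand{\ui}{\mathbf{u}_\mathrm{ini}}
\newcommand{\Si}{\Sigma_\mathrm{yini}}

\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\title{\LARGE \bf Confidence Regions for Data-Driven Prediction:\\ A Short Proof for Given Combination Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yin, Iannelli, and Smith derived an ellipsoidal confidence region for data-driven predictors of linear systems with Gaussian output noise. This paper proves their theorem by applying one matrix to one Gaussian vector, without decomposing the prediction error or reconstructing a state. Like the original argument, the proof assumes that the noise keeps its Gaussian law when the weights that combine the recorded trajectories are given. An example shows that this assumption cannot be dropped: with weights fitted to the same noisy data, the coverage can be arbitrarily small. The stated number of degrees of freedom is also corrected for systems with several outputs. For arbitrary weights, a larger threshold is shown to give at least the nominal coverage.
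\end{abstract}

\section{Introduction}

Predictive control needs the response of a system to a planned input. For linear systems, Willems' fundamental lemma \cite{Willems} expresses this response as a linear combination of sufficiently rich recorded trajectories. When the recorded outputs are noisy, the combination is no longer exact, and its error has to be quantified.

Yin, Iannelli, and Smith \cite[Theorem~1]{YIS} gave an ellipsoidal confidence region for this error under Gaussian noise. Their proof is modeled on a deterministic bound in \cite{Berberich}. It splits the error into a noise term and a free response, recovers the state behind the free response, and computes the moments of the recombined error. To the best of our knowledge, no other proof has appeared. The extension in \cite[Lemma~2]{YIS2} refers back to this one.

Related work includes best linear unbiased prediction from signal matrices \cite{Smith}, Bayesian estimation with the weights as hyperparameters \cite{Bayes}, and a confidence bound for the subspace predictor under a different stochastic model \cite{Sasfi}.

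In this paper, the region is obtained in a single step. The slack variable of the predictor and the prediction error together form a Gaussian vector whose mean is a free response. The matrix that defines the ellipsoid annihilates all free responses, and the theorem follows. Both ideas have precedents. The stacking is taken from the likelihood of the signal matrix model \cite{SMM}. Removing an unknown state with an annihilator of the observability matrix is the parity relation of fault detection \cite{Chow}; see also \cite[Proposition~1]{Sasfi}. The contribution here is to combine them into a shorter proof.

Two points in the statement of \cite{YIS} need care. First, the number of degrees of freedom must be the horizon times the number of outputs, rather than the horizon alone. Second, the original proof takes the noise to keep its law when the weights are given. We prove the theorem under this hypothesis, which holds for weights independent of the noise. Without it the statement is false, and it fails for the predictors studied in \cite{YIS} (Section~\ref{sec:ex}). Section~\ref{sec:dep} gives guarantees that remain valid for such predictors. Numbered references to \cite{YIS} follow its arXiv version.

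\textit{Notation.} We write $\mathcal{N}(\mu,\Sigma)$ for a Gaussian law, $\col{\cdot}$ for vertical stacking, $\mathrm{vec}(\cdot)$ for stacking columns, and $X^\dagger$ for the pseudoinverse. The distribution functions of the standard Gaussian law and of the $\chi^2$-law with $d$ degrees of freedom are $\Phi$ and $F_{\chi^2(d)}$. Throughout, $0<p<1$.

\section{The Data-Driven Prediction Problem}

\subsection{Problem Statement}

The system is
\begin{equation}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t+w_t,
\end{equation}
with $n_x$ states, $n_u$ inputs, $n_y$ outputs, and output noise $w_t$. It is observable with lag $l$. Fix $L=L_0+L'$ with $L_0\geq l$, and let
\begin{align*}
O_p&=\col{C,\dots,CA^{L_0-1}},\\
O_f&=\col{CA^{L_0},\dots,CA^{L-1}},\qquad O=\col{O_p,O_f}.
\end{align*}
By the definition of the lag, $O_p$ has full column rank. The length-$L$ free responses, that is, the noise-free outputs under zero input, are the vectors $Ox$.

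The inputs and outputs of $M$ recorded length-$L$ trajectories are the columns of $U$ and $Y=\col{Y_p,Y_f}$, where $Y_p$ holds the first $L_0$ samples. A further trajectory has input $\col{\ui,\mathbf{u}}$ and noise-free output $\col{\yi^0,\mathbf{y}_0}$, split in the same way. The task is to predict $\mathbf{y}_0$ from the inputs, from $Y$, and from a measurement $\yi$ of $\yi^0$.

As in \cite[(11)]{YIS}, a predictor chooses weights $g\in\mathbb{R}^M$ and returns a prediction $\mathbf{y}$ and a slack $\delta$ such that
\begin{equation}
Ug=\begin{bmatrix}\ui\\\mathbf{u}\end{bmatrix},\qquad
Yg=\begin{bmatrix}\yi+\delta\\\mathbf{y}\end{bmatrix}.
\label{eq:form}
\end{equation}

\subsection{Stochastic Data}

Inputs and initial states are deterministic, and $Y^0$ denotes the noise-free value of $Y$. The measurements
\begin{equation}
\mathrm{vec}(Y)\sim\mathcal{N}(\mathrm{vec}(Y^0),\Sigma_Y),\quad
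\yi\sim\mathcal{N}(\yi^0,\Si)
\label{eq:noise}
\end{equation}
are independent. The covariances are arbitrary, so Hankel data and colored noise are allowed. We speak of \emph{white noise} when $\Sigma_Y=\sigma^2\mathbb{I}$ and $\Si=\sigma^2\mathbb{I}$ with $\sigma>0$. Let
\[
\Sigma_g=(g^\T\otimes\mathbb{I}_{n_yL})\,\Sigma_Y\,(g\otimes\mathbb{I}_{n_yL}).
\]
The following hypothesis is the one used in \cite{YIS}, in its equations (8) and (10) and just before its equation (28).

\begin{asm}
Given $g$, the vectors $Yg\sim\mathcal{N}(Y^0g,\Sigma_g)$ and $\yi\sim\mathcal{N}(\yi^0,\Si)$ are independent.
\label{as:1}
\end{asm}

It follows from (\ref{eq:noise}) whenever $g$ is deterministic or independent of $(Y,\yi)$.

\section{Confidence Region Analysis}

This section proves the theorem and then determines which matrices can serve in the definition of the region.

\subsection{Derivation of the Confidence Region}

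\begin{thm}
Let the predictor satisfy (\ref{eq:form}) and Assumption~\ref{as:1}. Define $\Gamma=O_fO_p^\dagger$, $K=\begin{bmatrix}-\Gamma&\mathbb{I}_{n_yL'}\end{bmatrix}$, and
\begin{equation}
\Sigma=K\Sigma_gK^\T+\Gamma\,\Si\Gamma^\T.
\label{eq:sig}
\end{equation}
If $\Sigma$ is invertible and $F_{\chi^2(n_yL')}(\mu_p)=p$, then
\begin{equation}
\mathcal{Y}=\left\{\tilde y\mid(\mathbf{y}-\tilde y-\Gamma\delta)^\T\Sigma^{-1}(\mathbf{y}-\tilde y-\Gamma\delta)\leq\mu_p\right\}
\label{eq:region}
\end{equation}
contains $\mathbf{y}_0$ with probability $p$, both given $g$ and unconditionally.
\label{thm:1}
\end{thm}

\begin{proof}
Condition on $g$. By (\ref{eq:form}), the vector
\[
v=\col{\delta,\mathbf{y}-\mathbf{y}_0}=Yg-\col{\yi,\mathbf{y}_0}
\]
is Gaussian with covariance $\Sigma_g+\mathrm{diag}(\Si,\mathbf{0})$. Its mean $Y^0g-\col{\yi^0,\mathbf{y}_0}$ is the difference of two noise-free responses to the same input $Ug$, so it equals $Ox$ for some $x$. Since $KO=O_f-O_fO_p^\dagger O_p=\mathbf{0}$,
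\[
\mathbf{y}-\mathbf{y}_0-\Gamma\delta=Kv\sim\mathcal{N}(\mathbf{0},\Sigma).
\]
Hence $\|\Sigma^{-1/2}Kv\|_2^2\sim\chi^2(n_yL')$, which is the claim given $g$. Averaging over $g$ completes the proof.
\end{proof}

\begin{rmk}
The matrices $\Gamma$ and $\Sigma$ and the form of $\mathcal{Y}$ are those of \cite{YIS}, where invertibility of $\Sigma$ is implicit. The threshold is the same for $n_y=1$. For $n_y>1$, the $L'$ degrees of freedom stated there give coverage below $p$ (Section~\ref{sec:dof}).
\end{rmk}

\begin{rmk}
Both proofs rest on superposition and on $\Gamma O_p=O_f$. The original goes through three noise terms, two auxiliary responses, and a reconstructed state \cite[(22)--(28)]{YIS}. Here the only auxiliary random quantity is $v$, whose law is read off from the noise model, and $x$ is never computed.
\end{rmk}

\begin{rmk}
The original proof also asserts that $\mathbf{y}-\mathbf{y}_0$ has law $\mathcal{N}(\Gamma\delta,\Sigma)$ given both $g$ and $\delta$. This step is not needed, and it does not hold in general. For white noise and fixed $g$, the two blocks of $v$ are independent. The conditional covariance is then $\sigma^2\norm{g}_2^2\mathbb{I}$, which differs from $\Sigma$ unless $\Gamma=\mathbf{0}$. The probability in Theorem~\ref{thm:1} includes the randomness of $\delta$.
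\end{rmk}

\subsection{Other Choices of the Parameter $\Gamma$}

The proof uses $\Gamma$ only through $KO=\mathbf{0}$. This condition is also necessary.

\begin{prop}
Fix $g$ satisfying (\ref{eq:form}), and replace $\Gamma$ by any deterministic matrix for which (\ref{eq:sig}) is invertible. Then $\Pr(\mathbf{y}_0\in\mathcal{Y})=p$ for every initial state of the predicted trajectory if and only if $\Gamma O_p=O_f$.
\label{prop:gam}
\end{prop}

\begin{proof}
As above, $Kv\sim\mathcal{N}(KOx,\Sigma)$, so $KO=\mathbf{0}$ is sufficient. When the initial state varies, $x$ ranges over $\mathbb{R}^{n_x}$ and $\Sigma$ stays fixed. If $KO\neq\mathbf{0}$, the mean can be sent to infinity, and the coverage tends to zero.
\end{proof}

\begin{rmk}
The two variants of the theorem in \cite{YIS} therefore reduce to checking $\Gamma O_p=O_f$.

For an unobservable system \cite[Remark~1]{YIS}, let $L_0$ be at least the lag of the observable part. Then $\ker O_p\subseteq\ker O_f$, so $O_fO_p^\dagger O_p=O_f$ still holds.

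For the data-driven version \cite[Lemma~2]{YIS}, let $\col{\bar U,\bar Y_p,\bar Y_f}$ be noise-free data of rank $n_uL+n_x$. Put $W=\col{\bar U,\bar Y_p}$, and let $\Gamma_Z$ be the last $n_yL_0$ columns of $\bar Y_fW^\dagger$. The space of trajectories has dimension $n_uL+n_x$, so the data span it. Thus some $G$ satisfies $WG=\col{\mathbf{0},O_p}$ and $\bar Y_fG=O_f$. Observability gives $\ker W\subseteq\ker\bar Y_f$, and hence $\Gamma_ZO_p=\bar Y_fW^\dagger WG=\bar Y_fG=O_f$.
\end{rmk}

\section{Noise-Dependent Weights}
\label{sec:dep}

Weights computed from $Y$ and $\yi$ need not satisfy Assumption~\ref{as:1}. Two guarantees hold without it, with $\Gamma=O_fO_p^\dagger$ as before. The first enlarges the threshold by the projection argument of Scheff\'e \cite{Scheffe}. The second shows that, for white noise and a nonzero input, noise-dependent weights cannot make the ellipsoid smaller than the best deterministic weights do.

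\begin{prop}
Assume (\ref{eq:noise}). Let $g$ be any measurable function of the data that satisfies (\ref{eq:form}), and evaluate $\Sigma$ at the realized $g$.
\begin{enumerate}
\item If $\Sigma$ is almost surely invertible and $\mu_p$ is replaced by the $p$-quantile of $\chi^2(n_yL'(M+1))$, then $\Pr(\mathbf{y}_0\in\mathcal{Y})\geq p$.
\item Suppose that the noise is white and $\col{\ui,\mathbf{u}}\neq\mathbf{0}$. The region (\ref{eq:region}) of $g_*=U^\dagger\col{\ui,\mathbf{u}}$ has coverage exactly $p$, and a translate of it lies inside the region (\ref{eq:region}) of $g$.
\end{enumerate}
\label{prop:dep}
\end{prop}

\begin{proof}
1) Let $d=n_yL'$. For every $g$ satisfying (\ref{eq:form}), $K$ annihilates $Y^0g-\col{\yi^0,\mathbf{y}_0}$. Therefore $Kv=J_g\zeta$, where $J_g=\begin{bmatrix}g^\T\otimes\mathbb{I}_d&\mathbb{I}_d\end{bmatrix}$ and
\[
\zeta=\col{\mathrm{vec}(K(Y-Y^0)),\ \Gamma(\yi-\yi^0)}.
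\]
The vector $\zeta$ is zero-mean Gaussian and does not involve $g$. Write $\zeta=R\xi$, with $R$ deterministic and $\xi$ standard Gaussian of dimension at most $d(M+1)$, and put $S=J_gR$. For each fixed value of $g$, both $\Sigma$ and $SS^\T$ are the covariance of $J_g\zeta$, so they are equal as functions of $g$. Since $S^\T(SS^\T)^{-1}S$ is an orthogonal projector,
\[
(Kv)^\T\Sigma^{-1}Kv=\xi^\T S^\T(SS^\T)^{-1}S\xi\leq\norm{\xi}_2^2.
\]
The right-hand side is at most the stated quantile with probability at least $p$.

2) For white noise,
\[
\Sigma=\sigma^2\norm{g}_2^2(\mathbb{I}+\Gamma\Gamma^\T)+\sigma^2\Gamma\Gamma^\T.
\]
The vector $g_*$ is the least-norm solution of the input constraint in (\ref{eq:form}), and it is nonzero. Its matrix $\Sigma_*$ thus satisfies $\mathbf{0}\prec\Sigma_*\preceq\Sigma$, which gives the inclusion. As $g_*$ is deterministic, Theorem~\ref{thm:1} gives the coverage.
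\end{proof}

\section{Analytical Examples}
\label{sec:ex}

The following examples show that neither the corrected threshold nor Assumption~\ref{as:1} can be omitted from Theorem~\ref{thm:1}.

\subsection{Degrees of Freedom}
\label{sec:dof}

Under Assumption~\ref{as:1}, the proof of Theorem~\ref{thm:1} shows that a threshold $\mu$ gives coverage $F_{\chi^2(n_yL')}(\mu)$. If $\mu$ is the $p$-quantile of $\chi^2(L')$ and $n_y>1$, this is less than $p$. For $n_y=2$, $L'=1$, and $p=0.95$, the coverage is about $1-e^{-3.84/2}\approx0.85$. The simulations in \cite{YIS} have one output and are not affected by this correction.

\subsection{Weights Fitted to the Data}

For white noise, the predictors in \cite[(18), (32)]{YIS} minimize $\delta^\T Q\delta+\lambda\norm{g}_2^2$ subject to (\ref{eq:form}). The four choices are:
\begin{itemize}
\item subspace: $Q=\mathbb{I}$ and $\lambda\to0$, with solution $g_\mathrm{pinv}$;
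\item Wasserstein: $Q=\mathbb{I}$ and $\lambda=n_yL_0\sigma^2$;
\item minimum mean-squared error: $Q=\Gamma^\T\Gamma$ and $\lambda=\sigma^2(n_yL'+\mathrm{tr}\,Q)$;
\item signal matrix model: $Q=\mathbb{I}$ and $\lambda=n_y\sigma^2(L+L'/\norm{g_\mathrm{pinv}}_2^2)$.
\end{itemize}

Take $A=B=C=1$, $D=0$, $L_0=L'=1$, and $\sigma=1$, so that $\Gamma=Q=1$. Record $M=m+2$ independent experiments. Two start from state $0$, with inputs $(1,0)$ and $(0,1)$. The other $m$ start from state $1$ with zero input. The noise-free data then have the full rank $n_uL+n_x=3$. The trajectory to be predicted starts from state $\theta$ with zero input, so $\mathbf{y}_0=\theta$.

\begin{prop}
In this example, each of the four predictors satisfies
\[
\limsup_{m\to\infty}\Pr(\mathbf{y}_0\in\mathcal{Y})\leq\Phi\left(2\sqrt{\mu_p}+\tfrac12-\theta\right).
\]
\label{prop:ex}
\end{prop}

\begin{proof}
Write $\eta=\yi=\theta+\xi$ with $\xi\sim\mathcal{N}(0,1)$. Let $a,b\in\mathbb{R}^m$ hold the last $m$ entries of $Y_p$ and $Y_f$. Their entries are independent $\mathcal{N}(1,1)$ variables, which we take from two fixed infinite sequences. The input constraint forces $g=\col{0,0,h}$, and minimizing $(a^\T h-\eta)^2+\lambda\norm{h}_2^2$ gives
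\[
h=\frac{\eta\,a}{\norm{a}_2^2+\lambda},\qquad
\lambda\in\left\{0,\ 1,\ 2,\ 2+\norm{a}_2^2/\eta^2\right\}.
\]
The center of $\mathcal{Y}$ is $c=\mathbf{y}-\delta=\eta+(b-a)^\T h$, and $\Sigma=1+2\norm{h}_2^2$. Almost surely, $\norm{a}_2^2/m\to2$ and $b^\T a/m\to1$. Hence $\Sigma\to1$ and $c\to\eta/2+\rho$. Here $\rho=0$ for the first three predictors and $\rho=\eta/(2+2\eta^2)$ for the fourth, so $|\rho|\leq1/4$.

If $\theta\in\mathcal{Y}$ for infinitely many $m$, then $|(\xi-\theta)/2+\rho|\leq\sqrt{\mu_p}$, and so $-\xi\leq2\sqrt{\mu_p}+\frac12-\theta$. The claim follows from the reverse Fatou lemma.
\end{proof}

The bound tends to zero as $\theta\to\infty$. For $p=0.95$ and $\theta=7$, the coverage is below $0.01$ for all large $m$. The cause is the classical errors-in-variables bias \cite{Soderstrom}, discussed for the subspace predictor in \cite{Mazare}. Since $g$ is correlated with the noise in $Y_p$, the center is biased by an amount that $\Sigma$ does not reflect. The error can also be in the safe direction: for $\theta=0$, the coverage of the first three predictors tends to $\Pr(|\xi|\leq2\sqrt{\mu_p})>p$. The example is therefore compatible with the good coverage that \cite{YIS} reports for other data.

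\section{Conclusions}

Under the conditional noise model of \cite{YIS}, and with $n_yL'$ degrees of freedom, the confidence region follows from one parity relation applied to the stacked slack and prediction error. The same argument identifies all valid deterministic choices of $\Gamma$.

For weights fitted to the noisy data, the region can lose its coverage, while a threshold that grows with the number of recorded trajectories remains valid. All of these guarantees need an exact $\Gamma$. The effect of estimating it from noisy data is not addressed here.

\end{document}
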